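# Nonuniform Sparse Recovery with Subgaussian Matrices, One Column at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ayaz and Rauhut showed that $\ell_1$-minimization recovers a fixed $s$-sparse vector in $\mathbb{C}^N$ from about $4cs\ln N$ measurements with subgaussian parameter $c$. Their proof rests on a bound for the smallest singular value of a random matrix. This note gives a simpler proof that needs no singular values, covering numbers or Bernstein inequality. The dual certificate is built by Gram–Schmidt orthogonalization, its length is controlled by one triangle inequality, and every probabilistic estimate reduces to a single column. The argument is self-contained and loses nothing in the constants. For Bernoulli matrices it lowers the second-order constant from $5.45$ to $2$.

## 1 Introduction

A vector with few nonzero entries can often be computed from a small number of linear measurements. This observation is the starting point of compressive sensing [5, 8]. Given $A\in\mathbb{R}^{m\times N}$ and the data $y=Ax$, where $x\in\mathbb{C}^N$ has $\|x\|_0=s$ nonzero entries, one solves

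$$\min_{z\in\mathbb{C}^N}\|z\|_1\quad\text{subject to}\quad Az=y. \tag{1.1}$$

We say that $x$ is *recovered* if it is the only minimizer. A *nonuniform* guarantee fixes $x$ first and bounds the probability that a random $A$ fails to recover it.

Ayaz and Rauhut [1] proved such guarantees with leading term $2s\ln N$ for Gaussian and Bernoulli matrices, and $4cs\ln N$ for subgaussian matrices. The main task is to find a short vector $h$ whose inner products with the $s$ columns in the support of $x$ are the signs of $x$. They obtain it by showing that these columns are well conditioned in every direction.

In this note we solve the $s$ equations for $h$ one after another. Each new column is independent of the vector built so far, so no estimate has to hold uniformly over a sphere. This gives the main result of [1], Theorem 2.2 below, from elementary Chernoff bounds.

## 2 Main results

### 2.1 Gaussian case

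We begin with matrices whose entries are independent standard normal variables. The following is [1, Theorem 2.1].

**Theorem 2.1.** *Fix $x\in\mathbb{C}^N$ with $\|x\|_0=s$, and $\varepsilon\in(0,1)$. An $m\times N$ Gaussian matrix recovers $x$ with probability at least $1-\varepsilon$ whenever*

$$m\ge s\left[\sqrt{2\ln(2N/\varepsilon)+1}+\sqrt{2\ln(2/\varepsilon)/s}\right]^2. \tag{2.1}$$

### 2.2 Subgaussian case

We call $A$ *subgaussian with parameter $c$* if its entries $X$ are independent, have mean zero and variance one, and satisfy

$$\mathbb{E}e^{\lambda X}\le e^{c\lambda^2}\quad\text{for all }\lambda\in\mathbb{R}. \tag{2.2}$$

Their distributions may differ. The unit variance is implicit in [1], where it enters through the isotropy assumption of Lemma E.1. Some normalization is necessary, since the zero matrix satisfies (2.2).

Let $\mu$ be the largest fourth moment of an entry. Lemma C.1 shows that $\mu\le64c^2$.

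**Theorem 2.2.** *Fix $x\in\mathbb{C}^N$ with $\|x\|_0=s$, and $\varepsilon\in(0,1)$. Let $A\in\mathbb{R}^{m\times N}$ be subgaussian with parameter $c$, and put $K=2+\sqrt{\mu/(2c)}$. Suppose that*

$$m\ge\frac{4c}{1-K\sqrt{\ln(4/\varepsilon)/\ln(4N/\varepsilon)}}\;s\ln(4N/\varepsilon), \tag{2.3}$$

*with a positive denominator. Then $x$ is recovered with probability at least $1-\varepsilon$.*

In [1, Theorem 2.2] the factor $K$ is written as $\sqrt{3C/(4c)}$, with $C$ depending only on $c$. That theorem therefore follows, with $C=\frac{4c}{3}(2+\sqrt{32c})^2$.

**Remark:** The value given in [1] is $C=1.646/\tilde c$, where $\tilde c$ is an unspecified concentration constant. Appendix D checks that $4cK^2/3<1.646/\tilde c$ for every admissible $\tilde c$. Hence Theorem 2.2 also contains this more precise form.

### 2.3 Bernoulli case

Independent random signs satisfy (2.2) with $c=1/2$, because $\cosh\lambda\le e^{\lambda^2/2}$. Their columns have constant length, which removes the term containing $\mu$.

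**Corollary 2.3.** *Fix $x\in\mathbb{C}^N$ with $\|x\|_0=s$, and $\varepsilon\in(0,1)$. An $m\times N$ Bernoulli matrix recovers $x$ with probability at least $1-\varepsilon$ whenever*

$$m\ge\frac{2}{1-2\sqrt{\ln(4/\varepsilon)/\ln(4N/\varepsilon)}}\;s\ln(4N/\varepsilon) \tag{2.4}$$

*and the denominator is positive.*

The denominator in [1, Corollary 2.3] has $5.45$ in place of $2$. That result requires $N>(4/\varepsilon)^{28.7}$, while (2.4) applies once $N>(4/\varepsilon)^3$.

### 2.4 Relation to previous work

The closest proofs are those of Ayaz and Rauhut [1], Candès and Recht [4, Section 4], and Foucart and Rauhut [11, Section 9.2]. They use the least-squares certificate of Fuchs [12] and a union bound over the columns outside the support. We keep both ideas.

For subgaussian matrices, these proofs bound the length of the certificate through a smallest singular value. This requires a Bernstein-type inequality for sums of squares, a covering number estimate, and the passage from a net to the sphere. One can substitute the PAC-Bayesian method of Oliveira [18] or the barrier method of Webb and Lynch-Davies [22], but these still prove a separate theorem about all directions at once. Our proof omits that theorem altogether.

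The individual tools are known. The recursion (3.2) is Greville's update for minimum-norm solutions [13]; see [2] for the associated identity for the norm. Estimating the distance of each column from the span of its predecessors is a standard step for random determinants [19]. The Gaussian averaging in Lemma C.1 is the device used in [15], and the lower tail bound there is Maurer's [17]. The golfing scheme [3, 14] is also sequential, but it processes batches of rows and yields an approximate certificate. The contribution of this note is the criterion of Lemma 3.1 and its use in place of a singular value bound, which we have not seen elsewhere.

For Theorem 2.1 we follow the chi-square argument of [4] (see also [10]) and only adapt it to complex vectors and to the constants in (2.1). Sharper Gaussian bounds for real vectors, with $\ln(N/s)$ in place of $\ln N$, are obtained by geometric methods in [6, 9].

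## 3 Proofs

### 3.1 Notation

Let $a_1,\dots,a_N$ be the columns of $A$, and let $\|\cdot\|$ be the Euclidean norm. The case $x=0$ is trivial. After relabeling, the support of $x$ is $S=\{1,\dots,s\}$ with $s\ge1$. We write $A_S=(a_1,\dots,a_s)$ and $\sigma_k=x_k/|x_k|$ for $k\in S$, so that $\|\sigma\|=\sqrt s$. We set $0/0=0$ and $\max\emptyset=0$.

To handle complex vectors we use that every complex unit vector has the form

$$w=u\cos\varphi+iv\sin\varphi\quad\text{with real unit vectors }u,v. \tag{3.1}$$

By Lemma A.1, $x$ is recovered if $A_S$ is injective and there is a *certificate*, meaning a vector $h\in\mathbb{C}^m$ with

$$a_k^Th=\sigma_k\quad(k\le s),\qquad |a_j^Th|<1\quad(j>s).$$

### 3.2 The Gaussian case

Put $L_0=\ln(2N/\varepsilon)$ and $n=m-s+1$. Expanding the square in (2.1) and using $2\ln(2/\varepsilon)\ge\ln(4/\varepsilon)$ gives $m>s$ and

$$\sqrt n\ge\sqrt{2sL_0}+\sqrt{\ln(4/\varepsilon)}.$$

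In particular $A_S$ is almost surely injective. This settles the case $s=N$, so assume $N\ge2$.

Fix a unit vector $u\in\mathbb{R}^s$ and an orthogonal matrix $O$ with last column $u$. The matrix $A_SO$ is again Gaussian. Let $p$ be the component of its last column orthogonal to its other columns. Then $\|p\|^2$ is chi-square with $n$ degrees of freedom. The vector $h_u=p/\|p\|^2$ satisfies $(A_SO)^Th_u=e_s$, that is, $A_S^Th_u=u$.

For $j>s$ we have $a_j^Th_u=g_j/\|p\|$, where $g_j=a_j^Tp/\|p\|$ is standard normal. Since $2L_0\ge2\ln4>8/\pi$, Lemma B.1 gives

$$\mathbb{P}\big(\|p\|\le\sqrt{2sL_0}\big)\le\frac\varepsilon4,\qquad \mathbb{P}\Big(\max_{j>s}|g_j|\ge\sqrt{2L_0}\Big)\le\frac N2e^{-L_0}=\frac\varepsilon4.$$

So with probability at least $1-\varepsilon/2$ we have $|a_j^Th_u|<1/\sqrt s$ for all $j>s$.

Now write $\sigma=\sqrt s\,(u\cos\varphi+iv\sin\varphi)$ as in (3.1). With probability at least $1-\varepsilon$ the last bound holds for both $u$ and $v$. In that case $\sqrt s\,(h_u\cos\varphi+ih_v\sin\varphi)$ is a certificate, which proves Theorem 2.1. □

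### 3.3 Subgaussian case

**Step 1: the certificate.** For $k\le s$, let $P_k$ be the orthogonal projection onto the span of $a_1,\dots,a_{k-1}$, and let $p_k=a_k-P_ka_k$. Starting from $h_0=0$, define

$$h_k=h_{k-1}+(\sigma_k-a_k^Th_{k-1})\frac{p_k}{\|p_k\|^2},\qquad k=1,\dots,s. \tag{3.2}$$

Put $h=h_s$, and $h_j=h$ for $j>s$. For every column set

$$\eta_j=\frac{a_j^Th_{j-1}}{\|h_{j-1}\|},\qquad j=1,\dots,N,$$

and write $\eta^S=(\eta_1,\dots,\eta_s)$. The following criterion is deterministic.

**Lemma 3.1.** *The vector $x$ is recovered if*

$$d:=\min_{k\le s}\|p_k\|>\|\eta^S\|+\sqrt s\,\max_{j>s}|\eta_j|. \tag{3.3}$$

*Proof.* Since $d>0$, the matrix $A_S$ is injective. The vector $p_k$ is orthogonal to $a_1,\dots,a_{k-1}$, and $a_k^Tp_k=\|p_k\|^2$. Thus step $k$ of (3.2) achieves $a_k^Th_k=\sigma_k$ and preserves the earlier equations. It follows that $a_k^Th=\sigma_k$ for all $k\le s$.

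The increments in (3.2) are mutually orthogonal. Hence $\|h_{k-1}\|\le\|h\|$, and Pythagoras' theorem and the triangle inequality in $\mathbb{C}^s$ give

$$d\,\|h\|\le\Big(\sum_{k=1}^s\big|\sigma_k-\|h_{k-1}\|\,\eta_k\big|^2\Big)^{1/2}\le\sqrt s+\|h\|\,\|\eta^S\|.$$

Solving for $\|h\|$, we find for $j>s$ that

$$|a_j^Th|=|\eta_j|\,\|h\|\le\frac{\sqrt s\,|\eta_j|}{d-\|\eta^S\|}<1.$$

So $h$ is a certificate. □

**Step 2: probability estimates.** Put $L=\ln(4N/\varepsilon)$ and $t=s\ln(4/\varepsilon)$, and note that

$$e^{-t}\le4^{-s}\varepsilon^{\min\{s,2\}}. \tag{3.4}$$

We claim that with probability at least $1-\varepsilon$ the following hold for all $k\le s<j$:

$$\begin{aligned}
&\text{(a)}\quad\|a_k\|^2\ge m-\sqrt{2\mu mt}, &\qquad&\text{(b)}\quad\|P_ka_k\|^2\le8ct,\\
&\text{(c)}\quad\|\eta^S\|^2\le4ct, &&\text{(d)}\quad|\eta_j|^2\le4c(L+t/s).
\end{aligned}$$

The projection $P_k$ and the vector $h_{k-1}$ depend only on the columns before $a_k$. We may therefore apply Lemma C.1 to each column, conditionally on its predecessors.

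(a) By (C.4), the failure probability is at most $se^{-t}\le\varepsilon/4$.

(b) We have $P_1=0$, and every $P_k$ has rank at most $s-1$. By (C.1) and Markov's inequality, the failure probability is at most $(s-1)2^{(s-1)/2}e^{-t}\le\varepsilon/8$.

(c) Since $\eta_1=0$, we may assume $s\ge2$. Integrating out $a_s,\dots,a_2$ in this order with (C.2) gives $\mathbb{E}\exp(\|\eta^S\|^2/(8c))\le2^{(s-1)/2}$. The failure probability is thus at most $2^{(s-1)/2}e^{-t/2}\le2^{-(s+1)/2}\varepsilon\le3\varepsilon/8$.

(d) By (C.3), the failure probability is at most $4Ne^{-L-t/s}\le\varepsilon/4$.

The four bounds add up to $\varepsilon$, which proves the claim.

**Step 3: checking the criterion.** Assume (a)–(d), and put

$$M=4csL,\qquad \rho=\sqrt{\ln(4/\varepsilon)/L},\qquad \beta=\sqrt{\mu/(2c)}.$$

Then $4ct=\rho^2M$. The hypothesis (2.3) says that $(2+\beta)\rho<1$ and $m\ge M/(1-(2+\beta)\rho)$. In particular $\rho<1/2$ and $M\le m$, so (a) yields

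$$\|a_k\|^2\ge m-\beta\rho\sqrt{Mm}\ge(1-\beta\rho)m\ge\frac{M}{1-2\rho}. \tag{3.5}$$

Since $\|p_k\|^2=\|a_k\|^2-\|P_ka_k\|^2$, we obtain from (b) that

$$\frac{d^2}{M}\ge\frac1{1-2\rho}-2\rho^2\ge1+2\rho+2\rho^2+8\rho^3>\Big(1+\rho+\frac{\rho^2}2\Big)^2.$$

By (c) and (d), the right-hand side of (3.3) is at most

$$\sqrt M\big(\rho+\sqrt{1+\rho^2}\big)\le\sqrt M\Big(1+\rho+\frac{\rho^2}2\Big)<d.$$

Lemma 3.1 now gives Theorem 2.2. □

For a Bernoulli matrix $\|a_k\|^2=m$, so the conclusion of (3.5) is exactly the hypothesis (2.4). The rest of the argument is unchanged, and Corollary 2.3 follows. □

## A Recovery conditions

The following criterion is due to Fuchs [12] and, for complex vectors, to Tropp [20].

**Lemma A.1.** *If $A_S$ is injective and a certificate $h$ exists, then $x$ is recovered.*

*Proof.* Put $w=A^Th$. If $Az=Ax$, then

$$\|x\|_1=w^*x=w^*z\le\sum_j|w_j|\,|z_j|\le\|z\|_1.$$

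The last inequality is strict unless $z$ is supported on $S$. In that case $z=x$ by injectivity. □

## B Tail estimates for Gaussian variables

These standard bounds (compare [16]) are used only for Theorem 2.1.

**Lemma B.1.** *If $g$ is standard normal and $\tau\ge\sqrt{8/\pi}$, then $\mathbb{P}(|g|\ge\tau)\le\frac12e^{-\tau^2/2}$. If $Z$ is chi-square with $n$ degrees of freedom and $0<\tau<n$, then $\mathbb{P}(\sqrt Z\le\sqrt n-\sqrt\tau)\le e^{-\tau}$.*

*Proof.* The first probability is at most

$$\sqrt{2/\pi}\int_\tau^\infty\frac r\tau\,e^{-r^2/2}\,dr=\sqrt{2/\pi}\;\tau^{-1}e^{-\tau^2/2}.$$

For the second, put $\theta=1-\sqrt{\tau/n}$. We use $\mathbb{E}e^{-\lambda Z}=(1+2\lambda)^{-n/2}$ with $1+2\lambda=\theta^{-2}$. Markov's inequality and $\ln\theta\le-(1-\theta)-(1-\theta)^2/2$ give

$$\mathbb{P}(Z\le n\theta^2)\le\exp\Big(n\,\frac{1-\theta^2}2+n\ln\theta\Big)\le e^{-n(1-\theta)^2}=e^{-\tau}.\qquad\square$$

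## C Estimates for a subgaussian column

**Lemma C.1.** *Let $a$ be a column of a subgaussian matrix with parameter $c$. Let $P$ be a fixed orthogonal projection of rank $n$ on $\mathbb{R}^m$, let $w\in\mathbb{C}^m$ be a fixed unit vector or zero, and let $\tau>0$. Then*

$$\mathbb{E}\exp\big(\|Pa\|^2/(8c)\big)\le2^{n/2}, \tag{C.1}$$

$$\mathbb{E}\exp\big(|a^Tw|^2/(8c)\big)\le\sqrt2, \tag{C.2}$$

$$\mathbb{P}\big(|a^Tw|^2\ge4c\tau\big)\le4e^{-\tau}, \tag{C.3}$$

$$\mathbb{P}\big(\|a\|^2\le m-\sqrt{2\mu m\tau}\big)\le e^{-\tau}. \tag{C.4}$$

*Moreover, $\mu\le64c^2$.*

*Proof.* By independence, $\mathbb{E}e^{a^Tu}\le e^{c\|u\|^2}$ for all $u\in\mathbb{R}^m$. Let $g$ be an independent standard Gaussian vector. Integrating first in $g$, and then instead first in $a$, we get

$$\mathbb{E}\exp\Big(\frac{\|Pa\|^2}{8c}\Big)=\mathbb{E}\exp\Big(\frac{a^TPg}{2\sqrt c}\Big)\le\mathbb{E}\exp\Big(\frac{\|Pg\|^2}4\Big)=2^{n/2}.$$

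This is (C.1). For the projection onto a single entry $X$ it gives $1+\mathbb{E}X^4/(128c^2)\le\sqrt2$, so $\mu\le64c^2$.

For $w\ne0$, (3.1) shows that $|a^Tw|^2$ is a convex combination of $(a^Tu)^2$ and $(a^Tv)^2$. So (C.2) follows by convexity from (C.1) with $n=1$.

For the same reason, the event in (C.3) forces one of the four variables $\pm a^Tu$, $\pm a^Tv$ to be at least $\sqrt{4c\tau}$. Each does so with probability at most $\exp(c\lambda^2-\lambda\sqrt{4c\tau})$, which equals $e^{-\tau}$ for $\lambda=\sqrt{\tau/c}$.

Finally, $e^{-r}\le1-r+r^2/2$ for $r\ge0$, so each entry satisfies $\mathbb{E}e^{-\lambda X^2}\le e^{-\lambda+\mu\lambda^2/2}$ for $\lambda\ge0$. The probability in (C.4) is therefore at most $\exp(\mu m\lambda^2/2-\lambda\sqrt{2\mu m\tau})$. Take $\lambda=\sqrt{2\tau/(\mu m)}$. □

## D Comparison of constants

This appendix only justifies the remark after Theorem 2.2, and none of the proofs above uses it. In [1], $\tilde c$ is a constant depending only on $c$ such that

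$$\mathbb{P}\big(|m^{-1}\|Az\|^2-1|>\theta\big)\le2e^{-\tilde cm\theta^2}$$

for all $m$, all subgaussian matrices with parameter $c$, all real unit vectors $z$ and all $\theta\in(0,1)$. We show that no such constant can be large.

Take a single column of independent copies of an admissible entry $X$. The lower bound in Cramér's theorem [7, Theorem 2.2.3] states that, for $\theta<1$,

$$\liminf_{m\to\infty}\frac1m\ln\mathbb{P}\Big(\frac1m\sum_{i=1}^mX_i^2>1+\theta\Big)\ge-I(X),\qquad I(X)=\sup_{\lambda\ge0}\big(2\lambda-\ln\mathbb{E}e^{\lambda X^2}\big).$$

Letting $\theta\to1$ gives $\tilde c\le I(X)$. Put $\gamma=1-\ln2$, and note that unit variance forces $c\ge1/2$.

First let $X$ be $\mathcal N(0,2c)$ with probability $1/(2c)$ and zero otherwise (compare [21, Remark 5.42]). This variable has variance one and satisfies (2.2). For $\lambda<1/(4c)$, concavity of the logarithm gives $\ln\mathbb{E}e^{\lambda X^2}\ge-\frac1{4c}\ln(1-4c\lambda)$, and for larger $\lambda$ the expectation is infinite. Hence $I(X)\le\gamma/(4c)$, and

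$$c\tilde c\le\gamma/4. \tag{D.1}$$

Next we show that

$$\mu\tilde c\le2\gamma. \tag{D.2}$$

For $\mu\le4$ this follows from (D.1) and $c\ge1/2$. For $\mu>4$, take an entry with $\mathbb{E}X^4=\mu$. Apply Jensen's inequality to the convex function $r\mapsto(e^{\lambda r}-1)/r$ under the probability measure $X^2\,d\mathbb{P}$. Together with concavity of the logarithm and $3+e^{\lambda\mu}\ge2\sqrt3\,e^{\lambda\mu/2}$, this gives

$$\ln\mathbb{E}e^{\lambda X^2}\ge\ln\Big(1+\frac{e^{\lambda\mu}-1}\mu\Big)\ge\frac4\mu\ln\frac{3+e^{\lambda\mu}}4\ge2\lambda-\frac2\mu\ln\frac43.$$

Since $\ln(4/3)<\gamma$, (D.2) follows. Combining the two bounds,

$$\frac{4cK^2}3=\frac{(4\sqrt c+\sqrt{2\mu})^2}3\le\frac{16\gamma}{3\tilde c}<\frac{1.637}{\tilde c}<\frac{1.646}{\tilde c}.$$

## References

[1] U. Ayaz and H. Rauhut. Nonuniform sparse recovery with subgaussian matrices. arXiv:1007.2354; *Electron. Trans. Numer. Anal.*, 41:167–178, 2014. Statements and numbering refer to the arXiv version.

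[2] K. Bibas and M. Feder. Distribution free uncertainty for the minimum norm solution of over-parameterized linear regression. arXiv:2102.07181.

[3] E. J. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inf. Theory*, 57(11):7235–7254, 2011.

[4] E. J. Candès and B. Recht. Simple bounds for recovering low-complexity models. *Math. Program.*, 141:577–589, 2013. arXiv:1106.1474.

[5] E. J. Candès, J. Romberg, and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inf. Theory*, 52(2):489–509, 2006.

[6] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 12:805–849, 2012.

[7] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

[8] D. Donoho. Compressed sensing. *IEEE Trans. Inf. Theory*, 52(4):1289–1306, 2006.

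[9] D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 22(1):1–53, 2009.

[10] C. Dossal, M.-L. Chabanol, G. Peyré, and J. Fadili. Sharp support recovery from noisy random measurements by $\ell_1$-minimization. *Appl. Comput. Harmon. Anal.*, 33(1):24–43, 2012.

[11] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[12] J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inf. Theory*, 50(6):1341–1344, 2004.

[13] T. N. E. Greville. Some applications of the pseudoinverse of a matrix. *SIAM Rev.*, 2(1):15–22, 1960.

[14] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 57(3):1548–1566, 2011.

[15] D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17(52):1–6, 2012.

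[16] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28(5):1302–1338, 2000.

[17] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 4(1), Article 15, 2003.

[18] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

[19] T. Tao and V. Vu. On random $\pm1$ matrices: singularity and determinant. *Random Structures Algorithms*, 28(1):1–23, 2006.

[20] J. A. Tropp. Recovery of short, complex linear combinations via $\ell_1$ minimization. *IEEE Trans. Inf. Theory*, 51(4):1568–1570, 2005.

[21] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, pages 210–268. Cambridge Univ. Press, 2012.

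[22] M. Webb and M. Lynch-Davies. Sharp tail bounds for the extreme singular values of sub-Gaussian matrices. arXiv:2612.40048.
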